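# Distributed Submodular Maximization with Random Link Failures

Claude

*Autonomous unpublished manuscript*

**Abstract—** A group of $n$ agents maximizes a monotone submodular function by choosing one strategy each, greedily and in sequence. A directed acyclic graph specifies which earlier choices each agent observes. We study the case where every link works independently with probability $p$. On the complete graph with any fixed $p<1$, existing guarantees are of order at most $(\log n)/n$. We prove that for every graph, and every objective fixed before the links fail, the failures reduce the guarantee by at most a factor $O(1+\log n/\log\frac1{1-p})$ in expectation. If each agent has at most $m$ strategies, then $n$ can be replaced by $m$. These bounds are tight on Erdős–Rényi graphs. For fixed $p$ and growing $m\le n^{1+o(1)}$, we find the exact asymptotic ratio on these graphs and show that no local rule improves on it. The main tool is a decoupling inequality for the marginal reward of an element chosen after seeing a random sample.

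## I. Introduction

Many coordination tasks, such as sensor coverage and information gathering, ask a team to choose one action per member so as to maximize a monotone submodular function. If the agents act in sequence and each sees all earlier choices, greedy decisions achieve half of the optimum [2]. Gharesifard and Smith [1] asked how much of this guarantee survives when observations are restricted to the edges of a directed acyclic graph (DAG) $\mathcal G$. They bounded the worst-case ratio $\gamma(\mathcal G)$ from below using the clique number. They also gave two upper bounds, one from an *adversarial* objective built for the graph, and one from a *universal* objective that does not depend on it.

Grimsman, Ali, Hespanha and Marden [3] improved the lower bound to $1/(\alpha^*(\mathcal G)+1)$, where $\alpha^*$ is the fractional independence number. Later work computes worst cases by linear programming [4], gives bounds that depend on the redundancy of the objective [5], and averages worst-case bounds over random message losses along a chain [6]. See [7] for a recent survey.

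The graph-based guarantees say little about a dense network that occasionally drops messages. Suppose each link of the complete DAG fails with a fixed probability, however small. With high probability the remaining graph has clique number $\omega=O(\log n)$. Since $\alpha^*\ge n/\omega$, the guarantee of [3] falls from $1/2$ to $O((\log n)/n)$. On the same graphs, the universal objective of [1] has a ratio of order $1/\log n$, and the simulations in [1] found that this ratio correlates strongly with actual performance. We show that, up to a constant factor, no objective chosen independently of the graph is worse than the universal one.

The difficulty is that an agent's choice depends on which messages it lost. A greedy agent is drawn to strategies that look valuable because it missed the choices that make them redundant. Strategy sets can be arbitrarily large, as when they consist of trajectories, so a union bound does not control this effect.

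Two results outside distributed optimization are related. Mohar and Wu [8] showed that random edge deletion reduces the fractional chromatic number by at most a logarithmic factor. Călinescu, Chekuri and Vondrák [9] gave conditions under which a random sample spans an integer polymatroid. Here the function is real-valued, the sample need not span, and the elements are chosen in response to the sample.

*Statement of Contributions.* Let $\kappa=\ln\frac1{1-p}$, and let each agent have at most $m\le\infty$ strategies. Our main result, Theorem IV.4, is that on every DAG the expected ratio of the greedy algorithm is at least
$$
\frac{\gamma(\mathcal G)}{24}\left(1+\frac{\ln\big(e+\min\{m,\;np\,\gamma(\mathcal G)\}\big)}{\kappa}\right)^{-1}.
$$
It rests on a decoupling inequality, Theorem IV.3, which does not depend on the size of the ground set. For Erdős–Rényi graphs, we prove a matching upper bound whenever $\min\{m,np\}\ge\ln^3(1/p)$. For fixed $p$, $m\to\infty$ and $m\le n^{1+o(1)}$, we show that the ratio is $(1+o(1))\kappa/\ln m$, and that this is optimal among all randomized local rules. Finally, we show that the independence assumptions cannot be dropped.

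## II. Preliminaries

Throughout, $X$ is finite and $f:2^X\to\mathbb R_{\ge0}$ is normalized, monotone and submodular. That is, $f(\emptyset)=0$, and the marginal reward $\Delta(y|A)=f(A\cup\{y\})-f(A)$ is nonnegative and nonincreasing in $A$. We write $[i]=\{1,\dots,i\}$.

Let $p\in(0,1)$, $q=1-p$ and $\kappa=\ln(1/q)\ge p$. A *$\theta$-sample* of a set contains each element independently with probability $\theta$. A $p$-sample is distributed as the union of $k$ independent $\theta_k$-samples, where $\theta_k=1-q^{1/k}$. Note that
$$
\frac1{\theta_k}=1+\frac1{e^{\kappa/k}-1}\le 1+\frac k\kappa. \tag{1}
$$

We use the multilinear extension [10] in exponential coordinates. For $\mu\in\mathbb R^X_{\ge0}$, let $\Pi(\mu)$ contain each $y\in X$ independently with probability $1-e^{-\mu(y)}$. For $A\subseteq X$ and $\nu\in\mathbb R^X_{\ge0}$, define
$$
F_A(\mu)=\mathbb E f(A\cup\Pi(\mu)),\qquad
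D_A(\nu,\mu)=\sum_{y\in X}\nu(y)\,\mathbb E\,\Delta\big(y\,|\,A\cup\Pi(\mu)\big).
$$
Direct differentiation shows that $D_A(\nu,\mu)$ is the derivative of $F_A$ at $\mu$ in the direction $\nu$. It is nonnegative, linear in $\nu$, and nonincreasing in both $A$ and $\mu$. Hence, for $t\ge0$,
$$
tD_A(\nu,\mu+t\nu)\le F_A(\mu+t\nu)-F_A(\mu)\le tD_A(\nu,0). \tag{2}
$$

## III. Problem Statement

An *instance* consists of agents $V=[n]$, disjoint nonempty strategy sets $X_1,\dots,X_n$, and a function $f$ on their union. Disjointness is no restriction [1]. For a profile $x\in\prod_iX_i$, write $x_T=\{x_i:i\in T\}$ and $f(x)=f(x_V)$. Let $x^*$ be an optimal profile, and assume $f(x^*)>0$.

In the DAG $\mathcal G$, agent $i$ has in-neighbors $\mathcal N(i)\subseteq[i-1]$. Each link works independently with probability $p$, so agent $i$ hears from a $p$-sample $\mathcal N_p(i)$ of $\mathcal N(i)$. It chooses
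$$
x_i\in\operatorname*{argmax}_{y\in X_i}\Delta\big(y\,|\,x_{\mathcal N_p(i)}\big). \tag{3}
$$
Ties may be broken in any way that does not anticipate later failures. Formally, if $\mathcal F_{i-1}$ is the history of links and choices of agents $1,\dots,i-1$, then $\mathcal N_p(i)$ is independent of $\mathcal F_{i-1}$.

Let $\gamma(\mathcal G)\in(0,1]$ be the infimum of $f(x)/f(x^*)$ over all instances and all greedy runs *without* failures. The complete DAG $\mathcal K_n$ has $\gamma(\mathcal K_n)\ge1/2$ [2]. Its working links form the Erdős–Rényi DAG considered in [1].

**Problem III.1 (Random link failures).** Determine $\bar\gamma_m(\mathcal G,p)$, the infimum of $\mathbb Ef(x)/f(x^*)$ under (3), over all tie-breaking rules and all instances with $|X_i|\le m$. The value $m=\infty$ places no bound on the strategy sets.

We will use the quantities
$$
w_i=\Delta\big(x_i\,|\,x_{\mathcal N_p(i)}\big),\qquad c_i=\Delta\big(x_i^*\,|\,x_{[i-1]}\big).
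$$
Note that $c_i$ is determined by $\mathcal F_{i-1}$. The greedy rule gives $w_i\ge\Delta(x_i^*|x_{\mathcal N_p(i)})$, and $f(x^*)\le f(x)+\sum_i\Delta(x_i^*|x_V)$. By submodularity, we obtain the standard inequalities
$$
c_i\le w_i,\qquad f(x^*)\le f(x)+\sum_ic_i. \tag{4}
$$

**Example III.2 (Coverage).** Let $\mathcal G=\mathcal K_n$, and let $f$ be the total weight of the targets covered. Fix a target and an integer $k\ge1$. The target contributes to $w_i$ only if agent $i$ covers it and misses every predecessor that covers it. At most $k$ agents cover it while having fewer than $k$ such predecessors. An agent with at least $k$ such predecessors misses them all with conditional probability at most $q^k$. Summing over targets gives
$$
\mathbb E\sum_iw_i\le(k+nq^k)\,\mathbb Ef(x).
$$
With $k=\lceil\ln n/\kappa\rceil$, the expected ratio is at least $1/(3+\ln n/\kappa)$. A general submodular function has no decomposition into targets, so it needs a different argument. $\bullet$

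## IV. The Greedy Algorithm under Link Failures: Lower Bounds

Our plan is to compare lost links with lost agents. The following lemma handles lost agents. Its proof adapts the two-strategy constructions of [1], [3].

**Lemma IV.1.** *For every instance, every profile $x$ and every $T\subseteq V$,*
$$
\gamma(\mathcal G)\sum_{i\in T}\Delta\big(x_i\,|\,x_{\mathcal N(i)\cap T}\big)\le f(x_T).
$$
*Consequently, if $x$ is random and $R$ is a $\theta$-sample of $V$ independent of $x$, then*
$$
\mathbb E\sum_{i\in V}\Delta\big(x_i\,|\,x_{\mathcal N(i)\cap R}\big)\le\frac{\mathbb Ef(x)}{\theta\,\gamma(\mathcal G)}. \tag{5}
$$

*Proof.* Let $v_i=\Delta(x_i|x_{\mathcal N(i)\cap T})$ for $i\in T$, and $v_i=0$ otherwise. Give each agent two strategies $a_i,b_i$, and define the monotone submodular function
$$
f'(a_A\cup b_B)=f(x_{A\cap T})+\sum_{i\in B}v_i,\qquad A,B\subseteq V.
$$
If no link fails and all earlier agents choose their $a$-strategies, both strategies of agent $i$ have marginal reward $v_i$. Thus $(a_1,\dots,a_n)$ is a greedy run. Its value is $f(x_T)$, while the optimum is at least $\sum_iv_i$. This proves the first claim.

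For (5), take $T=R$ and note that the event $i\in R$ is independent of $(x,\mathcal N(i)\cap R)$. $\blacksquare$

### A. A Decoupling Inequality

In (5), the sample is independent of the choice $x_i$. In the definition of $w_i$, it is not. We remove this dependence in steps, using the next lemma at each step.

**Lemma IV.2.** *For all $A\subseteq X$, $\mu,\nu\in\mathbb R^X_{\ge0}$ and $0<u<v$,*
$$
\int_u^v\big[D_A(\nu,t\nu)-D_A(\nu,t\nu+t\mu)\big]\frac{dt}t\le D_A(\mu,0).
$$

*Proof.* Let $b(t)$ be the expression in brackets, and let $H(t)=F_A(t\nu+t\mu)-F_A(t\nu)$. Then
$$
H'(t)=D_A(\mu,t\nu+t\mu)-b(t).
$$
By (2),
$$
0\le D_A(\mu,t\nu+t\mu)\le \frac{H(t)}t\le D_A(\mu,0).
$$
Hence $(H(t)/t)'\le-b(t)/t$. The integral is therefore at most $H(u)/u-H(v)/v\le D_A(\mu,0)$. $\blacksquare$

The bound does not grow with the range of scales $v/u$. This is what keeps our final loss to a single logarithm.

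**Theorem IV.3 (Decoupling).** *Let $R_1,\dots,R_k$ be independent, identically distributed random subsets of a set $S\subseteq X$. Let $y$ be a random element of $X$ that depends on them in an arbitrary way. Let $R'$ be distributed as $R_1$ and independent of $y$. Then*
$$
\mathbb E\,\Delta(y\,|\,R_1\cup\dots\cup R_k)\le10\,\mathbb E\,\Delta(y\,|\,R')+e^{1-k}f(S).
$$

*Proof.* Write $w$ for the left side, and let $\delta=\mathbb E\Delta(y|R')$ and $\lambda=e^2$. For $0\le\ell\le k$, let $A_\ell=R_1\cup\dots\cup R_\ell$, and let $\pi_\ell\in\mathbb R^X_{\ge0}$ be the conditional distribution of $y$ given $R_1,\dots,R_\ell$. Thus $A_0=\emptyset$, and $\pi_0$ is the distribution of $y$. Define
$$
\varphi_\ell(t)=\mathbb E\,D_{A_\ell}(\pi_\ell,t\pi_\ell).
$$

We first compare consecutive values of $\ell$. Apply Lemma IV.2 with $A=A_\ell$, $\nu=\pi_\ell$ and $\mu=\lambda\pi_{\ell-1}$. By the monotonicity of $D$,
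$$
\int_u^vD_{A_\ell}(\pi_\ell,t\pi_\ell)\frac{dt}t
\le\int_u^vD_{A_{\ell-1}}(\pi_\ell,\lambda t\pi_{\ell-1})\frac{dt}t+\lambda D_{R_\ell}(\pi_{\ell-1},0).
$$
We have $\mathbb E[\pi_\ell\,|\,R_1,\dots,R_{\ell-1}]=\pi_{\ell-1}$, and $D$ is linear in its first argument. Therefore
$$
\mathbb E\,D_{A_{\ell-1}}(\pi_\ell,\lambda t\pi_{\ell-1})=\varphi_{\ell-1}(\lambda t).
$$
Also, $R_\ell$ is independent of $\pi_{\ell-1}$, and $\mathbb E\pi_{\ell-1}=\pi_0$. Hence $\mathbb ED_{R_\ell}(\pi_{\ell-1},0)=\delta$. Taking expectations and changing variables,
$$
\int_u^v\varphi_\ell(t)\frac{dt}t\le\int_{\lambda u}^{\lambda v}\varphi_{\ell-1}(t)\frac{dt}t+\lambda\delta.
$$
Iterating from $\ell=k$, $u=e^{-k-1}$ and $v=1$ gives
$$
\int_{e^{-k-1}}^1\varphi_k(t)\frac{dt}t\le\int_{e^{k-1}}^{e^{2k}}\varphi_0(t)\frac{dt}t+e^2k\delta. \tag{6}
$$

Next we bound the two integrals. The set $\Pi(t\pi_k)$ is empty with probability $e^{-t}$. Thus $\varphi_k(t)\ge e^{-t}w\ge(1-t)w$, and the left side of (6) is at least $kw$.

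For the right side, (2) and monotonicity give
$$
t\varphi_0(t)\le F_\emptyset(t\pi_0)\le F_S(t\pi_0)\le f(S)+tD_S(\pi_0,0)\le f(S)+t\delta,
$$
where the last step uses $R'\subseteq S$. Substituting into (6),
$$
kw\le e^{1-k}f(S)+(k+1)\delta+e^2k\delta.
$$
The result follows because $k+1+e^2k\le10k$. $\blacksquare$

### B. Arbitrary Information Graphs

For $d\ge 0$, define
$$
\Lambda(d)=1+\frac{\ln(e+d)}\kappa.
$$

**Theorem IV.4.** *For every DAG $\mathcal G$ on $n$ agents, every $p\in(0,1)$ and every $m\le\infty$,*
$$
\bar\gamma_m(\mathcal G,p)\ge\frac{\gamma(\mathcal G)}{24\,\Lambda(d)},\qquad\text{where } d=\min\{m,\;np\,\gamma(\mathcal G)\}.
$$

*Proof.* Write $\gamma=\gamma(\mathcal G)$, $\Lambda=\Lambda(d)$ and $k=\lceil\ln(e+d)\rceil$. By (1), $1/\theta_k\le2\Lambda$ and $1/p=1/\theta_1\le\Lambda$. Let $R$ be a $\theta_k$-sample of $V$ independent of the entire run, and put $\delta_i=\Delta(x_i|x_{\mathcal N(i)\cap R})$. By (5),
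$$
\mathbb E\sum_i\delta_i\le\frac{2\Lambda}\gamma\,\mathbb Ef(x). \tag{7}
$$

*Case 1: $d=np\gamma$.* Condition on $\mathcal F_{i-1}$. The set $S=x_{\mathcal N(i)}$ is then fixed, and $x_{\mathcal N_p(i)}$ is a $p$-sample of it. Enlarging the probability space, write this sample as a union of $k$ independent $\theta_k$-samples. Theorem IV.3 with $y=x_i$ gives
$$
\mathbb E[w_i|\mathcal F_{i-1}]\le10\,\mathbb E[\delta_i|\mathcal F_{i-1}]+e^{1-k}f(x_{\mathcal N(i)}).
$$
Sum over $i$ and take expectations. Using (7) and $ne^{1-k}\le en/d=e/(p\gamma)\le3\Lambda/\gamma$, we obtain
$$
\mathbb E\sum_iw_i\le\frac{23\Lambda}\gamma\,\mathbb Ef(x). \tag{8}
$$
The claim follows from (4), since $\Lambda/\gamma\ge1$.

*Case 2: $d=m$.* Condition on $\mathcal F_{i-1}$, and let $\pi$ be the conditional distribution of $x_i$. For $y\in X_i$, define
$$
\mathcal D_y=\{A\subseteq\mathcal N(i):\Delta(y|x_A)\ge c_i\}.
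$$
This family is closed under taking subsets. By (4), $x_i=y$ implies $\mathcal N_p(i)\in\mathcal D_y$. Thus
$$
\pi(y)\le\mathbb P\big(\mathcal N_p(i)\in\mathcal D_y\,|\,\mathcal F_{i-1}\big). \tag{9}
$$
We now use the splitting argument of Bollobás and Thomason [11]. If a union of $k$ independent $\theta_k$-samples lies in $\mathcal D_y$, then each of them does. So a single $\theta_k$-sample lies in $\mathcal D_y$ with probability at least $\pi(y)^{1/k}$. By convexity,
$$
\mathbb E[\delta_i|\mathcal F_{i-1}]\ge c_i\sum_{y\in X_i}\pi(y)^{1+1/k}\ge c_i\,m^{-1/k}\ge\frac{c_i}e.
$$
With (7), this gives $\mathbb E\sum_ic_i\le(6\Lambda/\gamma)\,\mathbb Ef(x)$. The claim again follows from (4). $\blacksquare$

In particular, failures cost only a constant factor on every graph if $m$ and $p$ are fixed. The same holds for arbitrary strategy sets if $q\le n^{-\varepsilon}$ for a fixed $\varepsilon>0$. The next result shows that the guarantee does not come from rare favorable outcomes.

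**Corollary IV.5.** *Let $\rho=\gamma(\mathcal G)/\big(24\Lambda(np\gamma(\mathcal G))\big)$. For every instance and every $\eta\in(0,1)$,*
$$
\mathbb P\big(f(x)\le\eta\rho f(x^*)\big)\le\eta.
$$

*Proof.* Let $\tau=\eta\rho f(x^*)$. The function $\tilde f=\min\{f,\tau\}$ is normalized, monotone and submodular. Define $\tilde w_i$ from $\tilde f$ along the same run. The derivation of (8) did not use the greedy rule, so it applies to $\tilde f$ and gives $\mathbb E[\tau+\sum_i\tilde w_i]\le\tau/\rho$.

If $f(x)\le\tau$, then $\tilde w_i=w_i$ for all $i$, and (4) gives $\tau+\sum_i\tilde w_i\ge f(x^*)$. Markov's inequality completes the proof. $\blacksquare$

**Remark IV.6 (Unequal reliabilities).** Inequality (4) still holds if agent $i$ acts greedily on any set of predecessors that contains $\mathcal N_p(i)$. All lower bounds in this section therefore hold when the links work independently with different probabilities, each at least $p$. $\bullet$

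### C. The Sharp Constant for Erdős–Rényi Graphs

To remove the constant factor in Case 2, we take a denser sample $R$ and allow a few of its elements to be deleted. For a nonempty family $\mathcal D\subseteq2^U$ closed under taking subsets, let
$$
\operatorname{dist}(R,\mathcal D)=\min\{|J|:R\setminus J\in\mathcal D\}.
$$
The following is a form of Talagrand's two-point inequality [12, Sec. 2.3]. We include its proof, which uses his induction method.

**Lemma IV.7.** *Let $z>1$, $\beta>0$ and $\theta\in(0,1)$ satisfy*
$$
1+\theta(z-1)=(q+pz^{-1/\beta})^{-\beta}. \tag{10}
$$
*If $R$ is a $\theta$-sample and $N$ is a $p$-sample of a finite set $U$, then*
$$
\mathbb Ez^{\operatorname{dist}(R,\mathcal D)}\le\mathbb P(N\in\mathcal D)^{-\beta}.
$$

*Proof.* We use induction on $|U|$. The case $U=\emptyset$ is immediate. Fix $u\in U$ and define the following families of subsets of $U\setminus\{u\}$:
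$$
\mathcal D_0=\{A:A\in\mathcal D\},\qquad \mathcal D_1=\{A:A\cup\{u\}\in\mathcal D\}\subseteq\mathcal D_0.
$$
Let their probabilities under a $p$-sample be $a>0$ and $ga$, with $g\in[0,1]$. Then $\mathbb P(N\in\mathcal D)=a(q+pg)$.

If $u\notin R$, the distance is $\operatorname{dist}(R,\mathcal D_0)$. If $u\in R$, we can delete $u$ and move into $\mathcal D_0$. When $g>0$, we can instead keep $u$ and move into $\mathcal D_1$. By induction,
$$
\mathbb Ez^{\operatorname{dist}(R,\mathcal D)}\le a^{-\beta}(1-\theta+\theta r),\qquad r=\min\{z,g^{-\beta}\}\in[1,z].
$$
Since $g\le r^{-1/\beta}$, it suffices to show that $1-\theta+\theta r\le(q+pr^{-1/\beta})^{-\beta}$ on $[1,z]$. Equality holds at both endpoints. The right side is concave, because its derivative $p(p+qr^{1/\beta})^{-1-\beta}$ is decreasing. The left side is linear, so the inequality follows. $\blacksquare$

**Theorem IV.8.** *Fix $p\in(0,1)$. As $m\to\infty$, uniformly in $n$,*
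$$
\bar\gamma_m(\mathcal K_n,p)\ge(1-o(1))\frac\kappa{\ln m}.
$$

*Proof.* Fix $z>1$. Put $\beta=(\ln m)^{-1/2}$, define $\theta$ by (10), and let
$$
h=\left\lceil\frac{(\ln m)^{1/2}+(\ln m)^{1/4}}{\ln z}\right\rceil.
$$
As $m\to\infty$, we have $\theta=(1+o(1))\beta\kappa/(z-1)$ and $\varepsilon:=m^\beta z^{-h}\to0$. Take $m$ large enough that $\beta,\theta,\varepsilon<1$.

Let $R$ be a $\theta$-sample of $V$ independent of the run. With $\pi$ and $\mathcal D_y$ as in (9), let $d_i=\operatorname{dist}(R\cap[i-1],\mathcal D_{x_i})$. By Lemma IV.7, (9) and concavity,
$$
\mathbb E[z^{d_i}|\mathcal F_{i-1}]\le\sum_{y:\,\pi(y)>0}\pi(y)^{1-\beta}\le m^\beta.
$$
Call agent $i$ *good* if $i\in R$ and $d_i<h$. By Markov's inequality, agent $i$ is good with conditional probability at least $\theta(1-\varepsilon)$.

For each good $i$, choose a set $J_i\subseteq[i-1]$ with $|J_i|<h$ and $(R\cap[i-1])\setminus J_i\in\mathcal D_{x_i}$. Color the good agents in order with $h$ colors, so that $i$ avoids the colors used in $J_i$. If $T$ is a color class and $i\in T$, then $T\cap[i-1]\subseteq(R\cap[i-1])\setminus J_i$. Hence
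$$
\sum_{i\in T}c_i\le\sum_{i\in T}\Delta\big(x_i\,|\,x_{T\cap[i-1]}\big)=f(x_T)\le f(x).
$$
Sum over the color classes and take expectations. Since $c_i$ is determined by $\mathcal F_{i-1}$,
$$
\mathbb E\sum_{i\in V}c_i\le\frac h{\theta(1-\varepsilon)}\,\mathbb Ef(x)=(1+o(1))\,\frac{z-1}{\ln z}\cdot\frac{\ln m}\kappa\,\mathbb Ef(x).
$$
Apply (4). The factor $(z-1)/\ln z$ can be made arbitrarily close to one, which proves the theorem. $\blacksquare$

## V. Upper Bounds

We first note that the dependence on the graph in Theorem IV.4 is correct.

**Proposition V.1.** *For every $\mathcal G$, $p$ and $m\ge2$, we have $\bar\gamma_m(\mathcal G,p)\le2\gamma(\mathcal G)$.*

*Proof.* We may assume $\gamma(\mathcal G)<1/2$. Take a failure-free greedy run $x$ with ratio $\rho<1/2$, and form the instance of Lemma IV.1 with $T=V$. The failure-free version of (4) gives $\sum_iv_i\ge f(x^*)-f(x)$.

Failures can only increase the marginal reward of $a_i$, and they do not change that of $b_i$. So $(a_1,\dots,a_n)$ is a greedy run for every failure pattern. Its ratio is at most $\rho/(1-\rho)\le2\rho$. Now let $\rho$ approach $\gamma(\mathcal G)$. $\blacksquare$

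### A. Upper Bound via a Universal Function

A *local rule* chooses $x_i$ using only the following information:

- the names of the strategies in $X_i$;
- the set $\mathcal N_p(i)$ and the choices of its members;
- the values $f(A)$ and $\Delta(y|A)$ for $A\subseteq x_{\mathcal N_p(i)}$ and $y\in X_i$;
- random bits, possibly shared, that are independent of the links.

The greedy algorithm with ties broken by name is a local rule. The next construction is a variant of the universal function of [1].

**Proposition V.2.** *Let $\mathcal G=\mathcal K_n$, and let $s,L,M$ be positive integers with $sL\le n$.*

*(i) $\bar\gamma_{s+1}(\mathcal K_n,p)\le1/L+\exp(-sq^L)$.*

*(ii) For every local rule, there is a coverage instance with at most $sM+1$ strategies per agent on which the expected ratio is at most $1/L+\exp(-sq^L)+1/M$.*

*Proof.* Call the first $sL$ agents active, and give every other agent one worthless strategy. There are $s$ shared sites, and one private site for each active agent. Each strategy of an active agent covers one site. The agent has $M$ strategies for each shared site and one for its private site. The objective counts the sites covered, so $f(x^*)=sL$.

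Call an active agent *informed* if the choices it receives cover every shared site. Suppose that $n_j$ of its predecessors chose shared site $j$, so that $\sum_jn_j\le sL$. By convexity, the conditional probability that it is informed is
$$
\prod_{j=1}^s(1-q^{n_j})\le\exp\Big(-\sum_{j=1}^sq^{n_j}\Big)\le\exp(-sq^L).
$$
The value $f(x)$ is at most $s$ plus the number of private choices.

For (i), take $M=1$ and break ties in favor of shared sites. Then only informed agents choose private sites, and the bound follows.

For (ii), permute the names within each $X_i$ independently and uniformly at random. Condition on the permutations and history of the earlier agents, the random bits, the set $\mathcal N_p(i)$, and the names in $X_i$ that cover each observed site. This determines all inputs to the rule of agent $i$, because every remaining strategy has marginal reward one relative to every observed subset.

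If the agent is not informed, at least $M+1$ names remain, and the private strategy is uniformly distributed among them. The agent thus chooses it with probability at most $1/M$. The bound holds on average over the permutations, and hence for some fixed choice of them. $\blacksquare$

**Theorem V.3.** *Let $d=\min\{m,np\}$.*

*(i) There is an absolute constant $C$ such that, whenever $d\ge\ln^3(1/p)$,*
$$
\frac1{48\,\Lambda(d)}\le\bar\gamma_m(\mathcal K_n,p)\le\frac C{\Lambda(d)}.
$$

*(ii) If $p$ is fixed and $d\to\infty$, no local rule guarantees an expected ratio above $(1+o(1))\kappa/\ln d$ on $\mathcal K_n$ for all instances with at most $m$ strategies per agent.*

*(iii) If $p$ is fixed, $m\to\infty$ and $m\le n^{1+o(1)}$, then*
$$
\bar\gamma_m(\mathcal K_n,p)=(1+o(1))\,\frac{\ln\frac1{1-p}}{\ln m}.
$$

*Proof.* The lower bound in (i) follows from Theorem IV.4 and $1/2\le\gamma(\mathcal K_n)\le1$.

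For the upper bound, let $d_0$ be a large absolute constant. If $d\le d_0$, then $\kappa\ge p\ge\exp(-d_0^{1/3})$, so $\Lambda(d)$ is bounded. It is also bounded if $d>d_0$ and $\ln d<2\kappa$. In both cases $\bar\gamma_m\le1$ suffices.

Otherwise, take
$$
s=\lfloor d/\ln d\rfloor,\qquad L=\lfloor\ln d/(2\kappa)\rfloor\ge1.
$$
Then $s+1\le m$ and $sL\le d/\kappa\le n$. Moreover,
$$
sq^L\ge s\,d^{-1/2}\ge2d^{1/3}\ge\ln(1/p)+d^{1/3}.
$$
Proposition V.2(i) gives
$$
\bar\gamma_m(\mathcal K_n,p)\le\frac{4\kappa}{\ln d}+p\,e^{-d^{1/3}}\le\frac{5\kappa}{\ln d}.
$$
Since $\Lambda(d)\le3\ln d/\kappa$ in this case, (i) follows.

For (ii), take
$$
s=\lfloor d/\ln^3d\rfloor,\qquad M=\lceil\ln^2d\rceil,\qquad L=\lfloor(\ln d-5\ln\ln d)/\kappa\rfloor.
$$
For large $d$, we have $sM+1\le m$, $sL\le n$ and $sq^L\ge\frac12\ln^2d$. Now apply Proposition V.2(ii).

In (iii), $\ln d=(1+o(1))\ln m$, so the claim follows from (ii) and Theorem IV.8. $\blacksquare$

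### B. Upper Bound via an Adversarial Function

Theorem IV.4 assumes that the links entering an agent fail independently of one another, and that the instance does not depend on the failures. Neither assumption can be dropped. We use a matroid with prescribed sets of deficient rank, in the spirit of Balcan and Harvey [13].

**Proposition V.4.** *Let $n\ge3$ and $t=3\lceil\log_2n\rceil$. Let the sets $H_i^0$ be independent $\frac12$-samples of $[i-1]$, and let $H_i^1=[i-1]\setminus H_i^0$. With probability at least $1-(2/n)^t$, there is an instance with two strategies per agent, and a tie-breaking rule, with the following property. Whenever each agent $i$ observes either $H_i^0$ or $H_i^1$, the greedy ratio is at most $3t/n$.*

*Proof.* For $J\subseteq V$, let $c(J)$ count the pairs $(i,b)$ with $J\subseteq H_i^b$. A fixed $t$-element set lies in one of $H_i^0,H_i^1$ with probability at most $2^{1-t}$, independently over $i$. So, except with probability $n^{2t}2^{(1-t)t}\le(2/n)^t$, we have $c(J)<t$ whenever $|J|\ge t$. Assume that this holds.

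The function $g(J)=3t-c(J)$ is nondecreasing and submodular. Call $J$ *overloaded* if $|J|\ge t$ and $|J|>g(J)$. Every overloaded set has more than $2t$ elements, and every set with more than $3t$ elements is overloaded.

We claim that the minimal overloaded sets are the circuits of a matroid. Let $C_1\ne C_2$ be two of them, with union $U$ and intersection $I$, and let $j\in I$. If $|I|<t$, then $|U\setminus\{j\}|>3t$. If $|I|\ge t$, then $g(I)\ge|I|$ by minimality, so
$$
g(U\setminus\{j\})\le g(C_1)+g(C_2)-g(I)\le|U|-2.
$$
In both cases $U\setminus\{j\}$ is overloaded. This verifies the circuit elimination axiom. The rank function $r$ of the matroid satisfies $r(V)\le3t$.

Neither $H_i^0$ nor $H_i^1$ spans $i$. Otherwise some circuit $C\ni i$ would satisfy $C\setminus\{i\}\subseteq H_i^b$. Since $i\notin H_i^b$, this gives $g(C\setminus\{i\})\le g(C)-1<|C|-1$. Then $C\setminus\{i\}$ is overloaded, contradicting minimality.

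Now let $X_i=\{a_i,b_i\}$ and $f(a_A\cup b_B)=r(A)+|B|$, and break ties in favor of $a_i$. Every agent chooses $a_i$. The resulting value is at most $3t$, while the optimum is $n$. $\blacksquare$

Fix such sets and such an instance, and let an independent fair coin decide which set each agent observes. Every link of $\mathcal K_n$ then works with probability $1/2$, yet the ratio is $O((\log n)/n)$.

Taking $H_i^0$ for every agent shows that the same ratio occurs with independent links if the instance is chosen after the failures. This is the order predicted by the upper bound stated in [3]. Thus Theorem IV.4 cannot be obtained by averaging any worst-case guarantee over the realized graphs.

### C. Comparison of the Bounds

Table I collects the results for fixed $p$. In the last three rows, the guarantee previously available from [3] is $O((\log n)/n)$.

| Graph | Instances | Lower bound | Upper bound |
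|---|---|---|---|
| Any $\mathcal G$ | at most $m\ge2$ strategies | $\gamma(\mathcal G)/\big(24\Lambda(\min\{m,np\gamma(\mathcal G)\})\big)$ | $2\gamma(\mathcal G)$ |
| $\mathcal K_n$ | $m\to\infty$, $m\le n^{1+o(1)}$ | $(1-o(1))\kappa/\ln m$ | $(1+o(1))\kappa/\ln m$ |
| $\mathcal K_n$ | all coverage instances | $(1-o(1))\kappa/\ln n$ | $(1+o(1))\kappa/\ln n$ |
| $\mathcal K_n$ | all instances | $(\frac1{48}-o(1))\kappa/\ln n$ | $(1+o(1))\kappa/\ln n$ |

*Table I. Worst-case expected ratio under independent link failures.*

Algorithm 1 of [1] returns the number of colors in a greedy coloring, divided by $n$. This is the ratio of the universal function, which needs $n$ strategies per agent. On Erdős–Rényi graphs with fixed $p$, it equals $(1+o(1))\kappa/\ln n$ with high probability [14]. By Theorem V.3(iii), this upper bound is asymptotically the exact worst case over all fixed instances of that size.

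## VI. Conclusions and Future Work

We have shown that independent link failures reduce the guarantee of the distributed greedy algorithm by at most a logarithmic factor when $p$ is fixed. This holds for every information graph and every monotone submodular objective chosen in advance. On Erdős–Rényi graphs the loss is unavoidable for every local rule. The greedy algorithm attains the optimal leading constant for coverage objectives, and for general objectives with $m\to\infty$ and $m\le n^{1+o(1)}$.

Two cases remain open. For general objectives with unrestricted strategy sets, we have determined the order of the ratio but not its leading constant. When $\min\{m,np\}<\ln^3(1/p)$, our lower bound holds, but we have not shown it to be tight. It would also be useful to know which models of correlated failures, such as burst losses, still admit a decoupling inequality.
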